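# A Deflated Minimax Algorithm with Guaranteed New Critical Points for Symmetric Mountain Pass Functionals in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The local minimax method of Li–Zhou and Yao–Zhou uses $n-1$ known critical points to search for another one. Its convergence theory assumes that a certain selection is continuous and stays away from the span of the known points. In this paper, a minimax algorithm is designed that needs neither assumption. Let $J$ be an even $C^1$ functional on a Banach space with the Palais–Smale condition and the symmetric mountain pass geometry. Given any $n-1$ pairs of nonzero critical points, the algorithm either stops at a new critical point or has one as a limit point. If the known points are isolated, the whole sequence approaches a compact set of new critical points. An iteration uses one pseudo-gradient and global searches in $n$ variables. The result applies to odd, superlinear, subcritical $p$-Laplacian problems on smooth bounded domains for all $1<p<\infty$, with two Poisson solves per iteration.

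The local minimax method is shown to admit no such guarantee. For $\Delta_pu+|u|^{q-2}u=0$ on a ball in $\mathbb R^N$, with $1<p\le\frac{N+2}{N+1}$ and $2\le q<p^*$, once the positive solution is in the support space, no solution outside that space is a limit of peaks. Two obstructions are also proved for $p=2$.

## 1 Introduction

Let $B$ be a real Banach space with norm $\|\cdot\|$, and let $J\in C^1(B,\mathbb R)$ have derivative $\nabla J:B\to B^*$. If $J$ is even, satisfies the Palais–Smale (PS) condition and has the symmetric mountain pass geometry, it has infinitely many critical points [1, 17]. The numerical counterpart of this theorem is the following problem: given $n-1$ critical points, compute another one.

Choi–McKenna [6] and Ding–Costa–Chen [9] proposed algorithms for the first two critical points. The local minimax method (LMM) treats general $n$. It was introduced by Li–Zhou [13, 14] in Hilbert spaces and extended to Banach spaces by Yao–Zhou [20, 21]. The known critical points span a support space $L$. For each direction $v$, one selects a local maximum point $\mathcal P(v)$ of $J$ on $L+\mathbb Rv$, or more generally a critical point of this restriction. One then decreases $J(\mathcal P(v))$ by changing $v$.

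The convergence results in [21] assume that $\mathcal P$ is continuous and that the iterates stay away from $L$. The second assumption is what makes the limit new. For the $p$-Laplacian, both are verified there only for $L=\{0\}$, and the practical search direction needs a further assumption on the iterates. Later results [5, 11, 16] rest on hypotheses of the same kind. These have been verified in particular settings, such as ground states of indefinite problems, but to our knowledge not for the span of an arbitrary list of known solutions.

Other methods solve a part of the problem. Barutello–Terracini [2] compute mountain passes by bisection. Bisgard [3] deforms a whole path or surface by a pseudo-gradient flow and proves that its high points form a PS sequence, under the PS condition and when the critical points are isolated. These results do not exclude a limit that is already on a given list. Deflation [4, 10] keeps Newton's method away from known solutions, but does not make it converge.

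The purpose of this paper is to solve the problem under the hypotheses of the existence theorem alone. We start from an $n$-dimensional subspace, as LMM does, but bend it near the current maximum point instead of rotating it. Local deformation goes back to [6], and multiplying by a factor that depends on the distance to known solutions is the idea of deflation. The new ingredient is that our factor records the closest approach of each point of the surface to the known solutions *over its whole history*. This keeps the iteration monotone, and it lets the Borsuk–Ulam theorem supply the separation that LMM has to assume. The price is that $J$ must be even and that the searches in $n$ variables are global. No convergence rate or claim of numerical efficiency is made.

The algorithm is presented in Section 2. Section 3 contains the main result, Theorem 3.1, which needs no nondegeneracy or isolation of critical points. Corollary 3.1 shows that isolated known solutions may be replaced by approximations. In Section 4 all hypotheses are verified for odd, superlinear, subcritical $p$-Laplacian problems, for every $n$ and every $1<p<\infty$.

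Section 5 shows that the gap in the theory of LMM cannot be closed by a better proof.

- On a ball, for the power nonlinearity with $p\le\frac{N+2}{N+1}$ and $2\le q<p^*$, LMM with a peak selection cannot find a second solution after the positive one (Theorem 5.1).
- For $u''-u+u^3=0$ on an interval of length at least 14, with $L$ spanned by the positive solution, no solution is a local minimum point of $J(\mathcal P(\cdot))$ outside $L$ for any continuous local selection (Theorem 5.2).
- For the subcritical Lane–Emden equation on any smooth bounded domain, and any $L\ne\{0\}$ spanned by finitely many solutions, no globally defined continuous selection stays at a positive distance from $L$ (Theorem 5.3).

## 2 A Deflated Minimax Method

Write $U(u,r)$ for the open ball in $B$ with center $u$ and radius $r$, and $s_+=\max\{s,0\}$. In Sections 2 and 3 we assume the following.

**(A1)** $J\in C^1(B,\mathbb R)$ is even, $J(0)=0$, and $J$ satisfies the PS condition: every sequence on which $J$ is bounded and $\nabla J\to0$ has a convergent subsequence.

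**(A2)** There are $\rho,a>0$ such that $J(u)\ge a$ when $\|u\|=\rho$.

**(A3)** $E\subset B$ is an $n$-dimensional subspace for which $T=\{t\in E: J(t)\ge0\}$ is bounded.

Then $T$ is compact. Put $C_0=\max_TJ$. Let $u^1,\dots,u^{n-1}$ be nonzero points of $B$ and let
$$Z=\{\pm u^1,\dots,\pm u^{n-1}\}.$$
In applications these are previously found critical points or approximations of them. A critical point is called *new* if it is not in $Z\cup\{0\}$. For $n=1$ we set $d(u,Z)=+\infty$.

**DEFINITION 2.1.** *Let $0<\theta\le1$ and $\nabla J(u)\neq0$. A point $d\in B$ is a unit pseudo-gradient of $J$ at $u$ w.r.t. $\theta$ if $\|d\|=1$ and $\langle\nabla J(u),d\rangle\ge\theta\|\nabla J(u)\|$.*

Such a point always exists when $\theta<1$. No continuity of $d$ in $u$ will be required.

**DEFINITION 2.2.** *Let $\|d\|=1$ and $0<r\le\|u\|$. The push with center $u$, direction $d$ and radius $r$ is the map*
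$$\eta_{u,d,r}(x)=x-\tfrac12\big[(r-\|x-u\|)_+-(r-\|x+u\|)_+\big]d .$$

A push is odd and continuous. The balls $U(\pm u,r)$ are disjoint. The push maps each of them into itself, moves no point by more than $r/2$, and fixes all points outside them.

**LEMMA 2.1.** *Let $\sigma=\langle\nabla J(u),d\rangle>0$ and $\eta=\eta_{u,d,r}$. If $\|\nabla J(x)-\nabla J(u)\|\le\sigma/2$ on $U(u,r)$, then*
$$J(\eta(x))\le J(x)-\frac\sigma2\|\eta(x)-x\|,\qquad\forall x\in B .$$

Proof. For $x\in U(u,r)$, the segment from $x$ to $\eta(x)$ has direction $-d$ and lies in $U(u,r)$, where $\langle\nabla J,d\rangle\ge\sigma/2$. Integration gives the inequality. It follows on $U(-u,r)$ by symmetry and is trivial elsewhere. ∎

### 2.1 A Deflated Minimax Algorithm

Fix $\lambda\in(0,1)$, $\theta\in(0,1]$, $\beta>0$ and tolerances $e_k\in[0,\frac12]$ with $e_k\to0$.

**Step 1:** Set $k=1$ and $\gamma_1(t)=t$ for $t\in E$.

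**Step 2:** Define
$$D_k(t)=\min\Big\{\beta,\ \min_{1\le j\le k}d(\gamma_j(t),Z)\Big\},\qquad \Phi_k(t)=D_k(t)\,J(\gamma_k(t))_+,\qquad \mu_k=\max_T\Phi_k .$$
Find $t_k\in T$ with $\Phi_k(t_k)\ge(1-e_k)\mu_k$, and set $u_k=\gamma_k(t_k)$.

**Step 3:** If $\nabla J(u_k)=0$, output $u_k$ and stop.

**Step 4:** Find a unit pseudo-gradient $d_k$ at $u_k$ w.r.t. $\theta$. Set $\sigma_k=\langle\nabla J(u_k),d_k\rangle$.

**Step 5:** Let $r_k$ be the largest of the numbers $r=\lambda2^{-m}\min\{\sigma_k,\|u_k\|\}$, $m=0,1,\dots$, for which $\gamma_{k+1}=\eta_{u_k,d_k,r}\circ\gamma_k$ satisfies
$$J(\gamma_{k+1}(t))\le J(\gamma_k(t))-\frac{\sigma_k}2\|\gamma_{k+1}(t)-\gamma_k(t)\|,\qquad\forall t\in E. \tag{2.1}$$

**Step 6:** Keep this $\gamma_{k+1}$, replace $k$ by $k+1$ and go to Step 2.

We call $\gamma_1(t),\gamma_2(t),\dots$ the *trajectory* of $t$. The passage from $\gamma_j(t)$ to $\gamma_{j+1}(t)$ is its $j$th *move*.

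**REMARK 2.1.**

(1) Each $\gamma_k$ is odd and continuous, and $\gamma_k(t)-t$ is bounded. It is determined by the finite list $(u_j,d_j,r_j)_{j<k}$.

(2) By (2.1), $J$ is nonincreasing along trajectories. So is $D_k$, by definition. Hence $\Phi_{k+1}\le\Phi_k$, $\Phi_k=0$ outside $T$, and $\mu_k=\max_E\Phi_k$ is nonincreasing.

(3) If the $j$th move of a trajectory is nonzero, both of its endpoints lie in $U(u_j,r_j)$ or both lie in $U(-u_j,r_j)$. Moreover $r_j<\sigma_j$.

## 3 Convergence to New Critical Points

The first two lemmas show in particular, by induction on $k$, that the algorithm is well defined. The first is the analogue of the stepsize assumption (H) in [21].

**LEMMA 3.1.** *If $\nabla J(u^*)\ne0$, there are $\varrho,r_0>0$ such that, whenever $u_k\in U(u^*,\varrho)$, the radius $r_k$ exists and $r_k\ge r_0$.*

Proof. Since $J$ is even, $u^*\neq0$. Let $g=\theta\|\nabla J(u^*)\|$. Choose $\varrho<\|u^*\|/2$ such that $\|\nabla J(x)-\nabla J(u^*)\|\le g/8$ on $U(u^*,2\varrho)$. If $u_k\in U(u^*,\varrho)$, then $\sigma_k\ge g/2$ and
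$$\|\nabla J(x)-\nabla J(u_k)\|\le g/4\le\sigma_k/2\quad\text{on }U(u_k,\varrho).$$
By Lemma 2.1, every trial radius $r\le\varrho$ satisfies (2.1). Take $r_0=\frac12\min\{\varrho,\lambda g,\lambda\|u^*\|\}$. ∎

**LEMMA 3.2.** *If $\mu_k<a\beta$, there are $t\in E$ and $i$ such that $\{\gamma_1(t),\dots,\gamma_k(t)\}$ contains a point within $\mu_k/a$ of $u^i$ and a point within $\mu_k/a$ of $-u^i$. In all cases, $\mu_k>0$.*

Proof. The set $O=\{t\in E:\|\gamma_k(t)\|<\rho\}$ is a bounded, open, symmetric neighborhood of $0$ in $E$. On $\partial O$ we have $J(\gamma_k(t))\ge a$ by (A2), and hence
$$D_k(t)\le\mu_k/a<\beta .$$
This is impossible if $n=1$. For $n\ge2$, let $h_i(t)=\min_{j\le k}\|\gamma_j(t)-u^i\|$. By oddness, $h_i(-t)=\min_{j\le k}\|\gamma_j(t)+u^i\|$.

By the Borsuk–Ulam theorem, every odd continuous map $\partial O\to\mathbb R^{n-1}$ has a zero; see [17, Chapter 7]. So there is $t\in\partial O$ with $h_i(t)=h_i(-t)$ for all $i$. At this point $D_k(t)=\min_ih_i(t)$, which proves the first assertion.

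If $\mu_k=0$, some trajectory passes through both $u^i$ and $-u^i$. These are distinct points with the same value of $J$. But by (2.1), a nonzero move strictly decreases $J$. Hence $\mu_k>0$. ∎

It follows that every iterate satisfies
$$0<\frac{(1-e_k)\mu_k}{\beta}\le J(u_k)\le C_0,\qquad d(u_k,Z)\ge\frac{(1-e_k)\mu_k}{C_0}>0. \tag{3.1}$$

Next we show that a trajectory can pass close to two antipodal points only if the algorithm finds almost critical points on the way.

**LEMMA 3.3.** *Let $z\in B$ and $0<2\delta<s<\|z\|$. There is $\varepsilon\in(0,\delta)$, depending only on $J,z,\delta$, with the following property. If a trajectory comes within $\varepsilon$ of both $z$ and $-z$, then there are $j$ and $w\in\{u_j,-u_j\}$ with*
$$\sigma_j<\delta,\qquad\big|\,\|w-z\|-s\,\big|\le3\delta .$$

Proof. Choose $\varepsilon<\delta$ so that $|J(x)-J(z)|<\delta^2/4$ when $\|x-z\|\le\varepsilon$. Write $x_j=\gamma_j(t)$. Replacing $t$ by $-t$ if necessary, we have $b<c$ with $\|x_b-z\|\le\varepsilon$ and $\|x_c+z\|\le\varepsilon$. Since $J$ is even, $J(x_b)-J(x_c)<\delta^2/2$.

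Consider the moves with $b\le j<c$. By (2.1), those with $\sigma_j\ge\delta$ have total length less than $\delta$. Each of the others has length at most $r_j/2<\delta$.

Put $h_j=\|x_j-z\|$. Then $h_b<s-\delta$ and $h_c>s$. Let $c'$ be the first index after $b$ with $h_{c'}\ge s$. Let $b'$ be the last index before $c'$ with $h_{b'}\le s-\delta$. The moves with $b'\le j<c'$ have total length at least $\delta$, so one of them is nonzero and has $\sigma_j<\delta$.

For this move $s-2\delta<h_j<s$, because every move considered is shorter than $\delta$. By Remark 2.1(3), $x_j$ is within $\delta$ of $u_j$ or $-u_j$. ∎

**THEOREM 3.1.** *Assume (A1)–(A3). If the algorithm stops, its output is a new critical point. Otherwise let $\mu=\lim_k\mu_k$.*

*(a) If $\mu>0$, then $d(u_k,K^*)\to0$ for the whole sequence, where*
$$K^*=\{u\in B:\ \nabla J(u)=0,\ \ \mu/\beta\le J(u)\le C_0,\ \ d(u,Z)\ge\mu/C_0\}$$
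*is a nonempty compact set of new critical points.*

*(b) If $\mu=0$, there is an index $i$ such that, for every $s\in(0,\|u^i\|)$, the sequence $\{u_k\}$ has a limit point which is a critical point at distance $s$ from $u^i$ or from $-u^i$. In particular, $u^i$ is a nonisolated critical point, and uncountably many new critical points are limit points of $\{u_k\}$.*

*In both cases, a subsequence of $\{u_k\}$ converges to a new critical point.*

Proof. The first assertion follows from (3.1).

(a) The set $K=\{u:\nabla J(u)=0,\ 0\le J(u)\le C_0\}$ is symmetric, contains $0$, and is compact by the PS condition. By (3.1), it suffices to prove $d(u_k,K)\to0$.

Put $\omega_j=1-\mu/\mu_j$, so that $\omega_j\to0$. For $j\le k$, the inequality $D_k\le D_j$ and Step 2 give
$$D_k(t_k)J(\gamma_j(t_k))\le\mu_j,\qquad D_k(t_k)J(u_k)\ge(1-e_k)\mu .$$
Thus $J(u_k)\ge(1-e_k)(1-\omega_j)J(\gamma_j(t_k))$, and so
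$$J(\gamma_j(t_k))-J(u_k)\le C_0(e_k+\omega_j),\qquad j\le k. \tag{3.2}$$

Suppose that $d(u_k,K)\ge2\varepsilon>0$ for all $k$ in an infinite set $I$. Since $T$ is compact, we may assume $t_k\to t^*$ along $I$.

Since $\sigma_j\ge\theta\|\nabla J(u_j)\|$, the PS condition gives $\delta\in(0,\varepsilon/2)$ such that $\sigma_j<\delta$ implies $d(u_j,K)<\varepsilon/2$. By Remark 2.1(3), a nonzero move with $\sigma_j<\delta$ then ends at distance less than $\varepsilon$ from $K$. Therefore (2.1) yields
$$\|\gamma_{j+1}(t)-\gamma_j(t)\|\le\frac2\delta\big[J(\gamma_j(t))-J(\gamma_{j+1}(t))\big]\quad\text{if }d(\gamma_{j+1}(t),K)\ge\varepsilon. \tag{3.3}$$

Choose $j_0$ so that $2C_0(e_k+\omega_j)/\delta<\varepsilon$ for all $j,k\ge j_0$. We claim that, for $k\in I$ and $j_0\le j\le k$,
$$\|\gamma_j(t_k)-u_k\|\le\frac2\delta\big[J(\gamma_j(t_k))-J(u_k)\big]\le\frac{2C_0}\delta(e_k+\omega_j)<\varepsilon. \tag{3.4}$$
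By (3.2), only the first inequality needs proof. It is trivial for $j=k$. If (3.4) holds for $j+1$, then $d(\gamma_{j+1}(t_k),K)\ge\varepsilon$, and adding (3.3) gives it for $j$. This proves the claim.

Let $x_j=\gamma_j(t^*)$. Fix $j\ge j_0$ in (3.4) and use the continuity of $\gamma_j$ to get
$$\limsup_{k\in I,\ k\to\infty}\|x_j-u_k\|\le\frac{2C_0}{\delta}\,\omega_j .$$
Hence $\{u_k\}_{k\in I}$ is a Cauchy sequence with some limit $u^*$, and the whole trajectory $\{x_j\}$ converges to $u^*$.

Since $u^*\notin K$ and $0\le J(u^*)\le C_0$, we have $\nabla J(u^*)\neq0$. By Lemma 3.1, $r_k\ge r_0>0$ for large $k\in I$. Since $\|x_k-u_k\|\to0$ along $I$, it follows that
$$\|x_{k+1}-x_k\|=\tfrac12\big(r_k-\|x_k-u_k\|\big)\ge r_0/4$$
for large $k\in I$. This contradicts the convergence of $\{x_j\}$ and proves (a).

(b) Some index $i$ occurs in Lemma 3.2 for infinitely many $k$. Thus, for every $\varepsilon>0$, some trajectory comes within $\varepsilon$ of both $u^i$ and $-u^i$.

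Fix $s\in(0,\|u^i\|)$ and apply Lemma 3.3 with $z=u^i$ and $\delta=1/m$ for large $m$. We obtain $w_m\in\{\pm u_{j_m}\}$ with $\sigma_{j_m}\to0$ and $\|w_m-u^i\|\to s$. Every $\sigma_j$ is positive, so $j_m\to\infty$. By (3.1) and the PS condition, a subsequence of $\{w_m\}$ converges to a critical point $w$ with $\|w-u^i\|=s$. Either $w$ or $-w$ is a limit point of $\{u_k\}$.

Finally, $w\ne0$, and $w\notin Z$ for all but finitely many $s$. ∎

In practice the known solutions are only approximate, and one must exclude convergence to the exact solutions nearby.

**COROLLARY 3.1.** *Assume (A1)–(A3), and let $z^1,\dots,z^{n-1}$, $n\ge2$, be nonzero isolated critical points. There is $\alpha>0$ such that, whenever $\|u^i-z^i\|\le\alpha$ for all $i$, every iterate has distance at least $\alpha$ from all the points $\pm z^i$. Moreover, the algorithm either stops or satisfies conclusion (a) of Theorem 3.1.*

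Proof. Choose $0<s<\min_i\|z^i\|$ so that the shells $s/2\le\|u-z^i\|\le3s/2$ contain no critical point. By the PS condition, there is $\delta\in(0,s/6)$ such that $\theta\|\nabla J\|\ge\delta$ at all points of these shells where $0\le J\le C_0$.

Let $\varepsilon$ be the least of the numbers given by Lemma 3.3 for $z^1,\dots,z^{n-1}$. Set
$$\mu_0=a\min\{\beta,\varepsilon/2\},\qquad\alpha=\min\{\varepsilon/2,\ \mu_0/(4C_0)\}.$$
If $\mu_k<\mu_0$, Lemma 3.2 gives a trajectory that comes within $\varepsilon$ of both $z^i$ and $-z^i$ for some $i$. Lemma 3.3 then contradicts the choice of $\delta$. Hence $\mu_k\ge\mu_0$ for all $k$, and (3.1) gives $d(u_k,Z)\ge2\alpha$. ∎

**REMARK 3.1.**

(1) By Theorem 3.1, for every $\varepsilon>0$ the practical stopping test $\|\nabla J(u_k)\|\le\varepsilon\,d(u_k,Z\cup\{0\})$ is met after finitely many iterations.

(2) The proofs use only three properties of the radii: $0<r_k\le\lambda\min\{\sigma_k,\|u_k\|\}$, inequality (2.1), and the conclusion of Lemma 3.1. Any rule with these properties may replace Step 5.

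## 4 An Application to the Nonlinear p-Laplacian Equation

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain and let $1<p<\infty$. Put $p'=p/(p-1)$. Put $p^*=Np/(N-p)$ if $p<N$, and $p^*=\infty$ otherwise. Consider
$$\Delta_pu+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{4.1}$$
where $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$. Let $B=W_0^{1,p}(\Omega)$ with $\|u\|=\|\nabla u\|_{L^p}$. The weak solutions are the critical points of
$$J(u)=\frac1p\|u\|^p-\int_\Omega F(x,u)\,dx,\qquad F(x,s)=\int_0^sf(x,\tau)\,d\tau .$$
We assume the following.

**(f1)** $f$ is continuous on $\bar\Omega\times\mathbb R$ and odd in $s$, and $|f(x,s)|\le C(1+|s|^{q-1})$ for some $q\in(p,p^*)$.

**(f2)** $\limsup_{s\to0}F(x,s)/|s|^p\le0$, uniformly in $x$.

**(f3)** There are $\nu>p$ and $s_0>0$ such that $0<\nu F(x,s)\le sf(x,s)$ for $x\in\bar\Omega$ and $|s|\ge s_0$.

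Under (f1) and (f3), $J$ is $C^1$ and satisfies the PS condition [8], so (A1) holds. For every $\varepsilon>0$ we have $F\le\varepsilon|s|^p+C_\varepsilon|s|^q$, which gives (A2). The bound $F\ge c|s|^\nu-C$ gives (A3) for every finite-dimensional $E$.

It remains to carry out Step 4. The direction used in [21, Case 3] comes from one Poisson solve. There it is assumed that a ratio of its norms stays bounded below when $p\le2$, or that its norm in $B$ stays bounded when $p>2$. A second Poisson solve removes the need for such assumptions. It projects the $L^{p'}$ duality map onto gradient fields, a device familiar from the Hodge decomposition arguments of [12].

We use the following classical fact [19]. For $1<r<\infty$, the operator $-\Delta:W_0^{1,r}(\Omega)\to(W_0^{1,r'}(\Omega))^*$ is an isomorphism. Let $C_r\ge1$ bound the norm of its inverse.

**LEMMA 4.1.** *Let $g=\nabla J(u)\ne0$. Solve*
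$$-\Delta\varphi=g,\quad\varphi\in W_0^{1,p'}(\Omega),\qquad\qquad\Delta\psi=\Delta_{p'}\varphi,\quad\psi\in W_0^{1,p}(\Omega). \tag{4.2}$$
*Then $\psi/\|\psi\|$ is a unit pseudo-gradient of $J$ at $u$ w.r.t. $\theta=1/C_p$.*

Proof. Test the first equation with $\psi$ and the second with $\varphi$. This gives
$$\langle g,\psi\rangle=\int_\Omega\nabla\varphi\cdot\nabla\psi\,dx=\|\nabla\varphi\|_{L^{p'}}^{p'}>0 .$$
By Hölder's inequality, $\|g\|\le\|\nabla\varphi\|_{L^{p'}}$ and $\|\psi\|\le C_p\|\nabla\varphi\|_{L^{p'}}^{p'-1}$. Hence $\langle g,\psi\rangle\ge\|g\|\,\|\psi\|/C_p$. ∎

The algorithm does not need the value of $C_p$. Theorem 3.1 and Lemma 4.1 now give the following result.

**THEOREM 4.1.** *Let $1<p<\infty$ and assume (f1)–(f3). Let $u^1,\dots,u^{n-1}$ be any nonzero solutions of (4.1), and let $E$ be any $n$-dimensional subspace of $B$. Then the algorithm with the directions (4.2) either stops at a new solution, or has a subsequence converging in $W_0^{1,p}(\Omega)$ to a new solution. If it does not stop and $u^1,\dots,u^{n-1}$ are isolated, the whole sequence approaches a compact set of new solutions. Adding such a new solution to the list at each stage $n=1,2,\dots$ produces infinitely many distinct pairs of solutions.* ∎

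**REMARK 4.1.** For $f=|s|^{q-2}s$, each iteration can be done with (4.2) and finitely many evaluations of integrals. Indeed, with $\kappa=\min\{1,p-1\}$ and an explicit constant $C$,
$$\|\nabla J(x)-\nabla J(y)\|\le C(1+\|x\|+\|y\|)^{q}\|x-y\|^\kappa .$$
By Lemma 2.1 and Remark 3.1(2), Step 5 may be replaced by
$$r_k=\min\Big\{\lambda\sigma_k,\ \lambda\|u_k\|,\ \Big(\frac{\sigma_k}{2C(1+3\|u_k\|)^q}\Big)^{1/\kappa}\Big\}.$$
Each push is 2-Lipschitz, so $\Phi_k$ has an explicit Lipschitz constant on a ball containing $T$. Since $\mu_k>0$, a finite grid search completes Step 2 whenever $e_k>0$.

## 5 Obstructions to the Local Minimax Method

We recall the setting of [21]. Let $B=L\oplus L'$, with $L$ finite-dimensional and $L'$ closed. Let $\mathbb P:B\to L'$ be the projection, $S_{L'}$ the unit sphere of $L'$, and $[L,v]=L+\mathbb Rv$. An *$L$-$\perp$ selection* assigns to $v\in S_{L'}$ a critical point $\mathcal P(v)$ of $J|_{[L,v]}$. It is a *peak selection* if each $\mathcal P(v)$ is a local maximum point of $J|_{[L,v]}$.

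**DEFINITION 5.1.** *A point $u\notin L$ is a peak w.r.t. $L$ if it is a local maximum point of $J$ on $[L,u]$. A critical point $w\notin L$ of $J$ is a min-$\perp$ point w.r.t. $L$ if $w=\mathcal P(v_0)$, where $\mathcal P$ is an $L$-$\perp$ selection defined and continuous near $v_0$, and $v_0$ is a local minimum point of $J(\mathcal P(\cdot))$.*

With a peak selection, all iterates of LMM outside $L$ are peaks. The limit sets in [21, Theorem 3.2 and Corollary 3.1] consist of min-$\perp$ points.

Throughout this section the functional has the form
$$J(u)=\frac1p\|u\|^p-\frac1q\|u\|_{L^q}^q,\qquad p<q<p^*,$$
and we put $R(u)=\log\|u\|-\log\|u\|_{L^q}$.

**LEMMA 5.1.** *Let $w$ be a min-$\perp$ point w.r.t. $L=\mathbb Rz$, $z\ne0$. Then there is a continuous real function $\tau$ on a neighborhood of $w$ such that $\tau(w)=0$ and*
$$\langle\nabla R(y+\tau(y)z),z\rangle=0,\qquad R(y+\tau(y)z)\ge R(w). \tag{5.1}$$

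Proof. Write $\mathbb Pw=t_0v_0$ with $t_0\ne0$. For $y$ near $w$, let $v(y)=\operatorname{sign}(t_0)\mathbb Py/\|\mathbb Py\|$. Then $v(w)=v_0$ and $[L,v(y)]=[L,y]$. Since $w$ and $z$ are linearly independent,
$$\mathcal P(v(y))=t(y)\big(y+\tau(y)z\big)$$
with $t,\tau$ continuous, $t(w)=1$ and $\tau(w)=0$.

The point $u=\mathcal P(v(y))$ satisfies $\langle\nabla J(u),u\rangle=0$, that is, $\|u\|^p=\|u\|_{L^q}^q$. At every nonzero point with this property,
$$\nabla R(u)=\frac{\nabla J(u)}{\|u\|^p},\qquad J(u)=\Big(\frac1p-\frac1q\Big)\exp\Big(\frac{pq}{q-p}R(u)\Big). \tag{5.2}$$
Since $R$ is homogeneous of degree zero, (5.1) follows. ∎

**Case 1: The singular p-Laplacian.** Here the obstruction is that the second variation of $J$ in the direction of the first solution is $+\infty$. We use the convention $0^{p-2}=+\infty$.

**LEMMA 5.2.** *Let $1<p\le\frac{N+2}{N+1}$. Suppose that $w$ is $C^1$ and $\Delta_pw$ is bounded near $x_0$, and that $w$ has a local extremum at $x_0$. Then $|\nabla w|^{p-2}$ is not integrable on any neighborhood of $x_0$.*

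Proof. Let $\mathcal B_r\subset\mathbb R^N$ be the ball of small radius $r$ about $x_0$. Near $x_0$, the function $y=|w-w(x_0)|$ is nonnegative, has bounded $p$-Laplacian, and vanishes at $x_0$. The Harnack inequality [18] gives
$$\sup_{\mathcal B_{2r}}y\le C\Big(\inf_{\mathcal B_{2r}}y+r^{p'}\|\Delta_py\|_{L^\infty}^{1/(p-1)}\Big)\le Cr^{p'} .$$
For $N=1$ this bound follows by direct integration.

Test the equation for $y$ with $\zeta^py$, where $\zeta$ is a standard cutoff between $\mathcal B_r$ and $\mathcal B_{2r}$. We obtain
$$\int_{\mathcal B_r}|\nabla w|^p\,dx\le C\int_{\mathcal B_{2r}}(r^{-p}y^p+y)\,dx\le Cr^{N+p'} .$$
Jensen's inequality for the convex decreasing function $s^{(p-2)/p}$ yields
$$\int_{\mathcal B_r}|\nabla w|^{p-2}\,dx\ge c\,r^{N-\frac{2-p}{p-1}} .$$
The exponent is nonpositive exactly when $p\le\frac{N+2}{N+1}$. Thus these integrals do not tend to $0$ with $r$, which excludes integrability. ∎

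Let $\Omega$ be a ball centered at $0$, $1<p<2$, and $f=|s|^{q-2}s$ with $2\le q<p^*$. By subcriticality all solutions are bounded, and so they belong to $C^1(\bar\Omega)$ [15]. Minimizing $R$ gives a nonzero nonnegative solution. Every such solution is positive by the Harnack inequality. For $N\ge2$ it is radial, by the symmetry theorem of [7] for $1<p<2$ and locally Lipschitz $f$. Hence
$$u'(r)=-\Big(r^{1-N}\int_0^rs^{N-1}u(s)^{q-1}\,ds\Big)^{1/(p-1)}<0,\qquad r>0. \tag{5.3}$$
For $N=1$, (5.3) holds on both sides of a maximum point.

Since $1/(p-1)>1$, Gronwall's inequality shows that (5.3) determines $u$ from $u(0)$. The scaling $u\mapsto cu(c^{(q-p)/p}\,\cdot)$ then shows that the radius of $\Omega$ determines $u(0)$. So there is exactly one positive solution $z$, and $\nabla z$ vanishes only at the center. Every solution other than $0,\pm z$ changes sign.

**THEOREM 5.1.** *Let $\Omega\subset\mathbb R^N$ be a ball, $1<p\le\frac{N+2}{N+1}$ and $2\le q<p^*$. Let $z$ be the positive solution of (4.1) with $f=|s|^{q-2}s$.*

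*(a) If $z\in L$, no solution outside $L$ is a limit of peaks w.r.t. $L$. Moreover, for all $C,\alpha>0$, $\|\nabla J\|$ has a positive lower bound on the set of peaks $u$ with $J(u)\le C$ and $d(u,L)\ge\alpha$.*

*(b) There is no min-$\perp$ point w.r.t. $L=\mathbb Rz$.*

Proof. Let $w\notin L$ be a solution. It changes sign, so it has an interior maximum point and an interior minimum point. One of them is not the center, and $\nabla z\ne0$ there. By Lemma 5.2,
$$\int_\Omega|\nabla w|^{p-2}|\nabla z|^2\,dx=+\infty. \tag{5.4}$$

Put $A(y)=\int_\Omega|\nabla y|^{p-2}\nabla y\cdot\nabla z\,dx$ and $M(y)=\int_\Omega|y|^{q-2}yz\,dx$. For distinct $\xi,\xi'\in\mathbb R^N$,
$$(|\xi'|^{p-2}\xi'-|\xi|^{p-2}\xi)\cdot(\xi'-\xi)\ge(p-1)(|\xi|+|\xi'|)^{p-2}|\xi'-\xi|^2 .$$
Hence, for $\tilde y=y+\tau z$ with $\tau>0$,
$$\frac{A(\tilde y)-A(y)}\tau\ge(p-1)\int_\Omega(|\nabla y|+|\nabla\tilde y|)^{p-2}|\nabla z|^2\,dx .$$
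The right side tends to $+\infty$ as $y,\tilde y\to w$ in $B$. This follows from (5.4) and Fatou's lemma, applied along subsequences whose gradients converge almost everywhere.

Now
$$\langle\nabla J(y),z\rangle=A(y)-M(y),\qquad\langle\nabla R(y),z\rangle=\frac{A(y)}{\|y\|^p}-\frac{M(y)}{\|y\|_{L^q}^q}.$$
Near $w$, the function $A$ is bounded and the denominators are Lipschitz and bounded away from $0$. The function $M$ is Lipschitz there because $q\ge2$. So there is a ball $U$ about $w$ in which both $J$ and $R$ are strictly convex on every segment parallel to $z$.

(a) Since $z\in L$, the ball $U$ contains no peak. This proves the first assertion. At a peak, $J>0$ by (5.2), so the second assertion follows from the first and the PS condition.

(b) Suppose that $w$ is a min-$\perp$ point. For $y$ near $w$, (5.1) and convexity show that $y+\tau(y)z$ minimizes $R$ on $(y+\mathbb Rz)\cap U$. Thus
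$$R(y)\ge R(y+\tau(y)z)\ge R(w).$$

Let $w^+=\max\{w,0\}$ and $w^-=\min\{w,0\}$. Each function $t\mapsto J(tw^\pm)$, $t>0$, has its unique maximum at $t=1$. For $y=w+sw^+$ with small $s>0$, it follows that
$$\max_{t>0}J(ty)=\max_{t>0}\big[J(t(1+s)w^+)+J(tw^-)\big]<J(w).$$
By (5.2), $R(y)<R(w)$, a contradiction. ∎

The exponents in Theorem 5.1 cover $1<p\le\frac32$ for $N=1$, $1<p\le\frac43$ for $N=2$, and $\frac65<p\le\frac54$ for $N=3$. Part (a) does not depend on the initial guess, the search direction, the stepsize rule, or the continuity of the peak selection.

**Case 2: A semilinear equation on an interval.** Consider
$$u''-u+u^3=0\ \text{ in }(-\ell,\ell),\qquad u(\pm\ell)=0 . \tag{5.5}$$
Here $p=2$ and $q=4$, and we give $H_0^1(-\ell,\ell)$ the inner product $(u,v)=\int(u'v'+uv)\,dx$.

A nonzero solution with amplitude $A$ satisfies $u'^2=(A^2-u^2)\big(\frac12(A^2+u^2)-1\big)$, with $A>\sqrt2$. Its quarter period is
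$$\Theta(A)=\int_0^1\frac{ds}{\sqrt{(1-s^2)\big(\frac12A^2(1+s^2)-1\big)}} .$$
This function decreases strictly from $+\infty$ to $0$. So the nonzero solutions are $\pm w_m$, $m\ge1$, where $w_m$ has $m$ nodal intervals of equal length and its amplitude $A_m$ satisfies $\Theta(A_m)=\ell/m$. Let $z=w_1>0$. Then $z$ is even and $w_2$ is odd.

**THEOREM 5.2.** *Let $\ell\ge7$. Then (5.5) has no min-$\perp$ point w.r.t. $L=\mathbb Rz$. Moreover, $w_2$ is not a limit of peaks w.r.t. any $L$ containing $z$.*

Proof. Let $w=\pm w_m$ with $m\ge2$. The Hessian of $J$ at $w$ is $Q(u,v)=(u,v)-3\int w^2uv\,dx$.

We first show that $Q(z,z)>0$ when $m=2$. On a nodal interval of a solution $u$, the function $s=|u|/A$ satisfies $s'^2\ge s^2(1-s^2)$. Hence $|u|\le A\operatorname{sech}x\le2Ae^{-x}$ at distance $x$ from the midpoint of that interval. The midpoints are $0$ for $z$ and $\pm\ell/2$ for $w_2$, so
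$$|zw_2|\le4A_1A_2e^{-\ell/2}.$$
Also $\|z\|^2\ge2\int|zz'|\,dx=2A_1^2$. From $\ell/2=\Theta(A_2)\le\frac\pi2(A_2^2/2-1)^{-1/2}$ we get $A_2^2\le2+2\pi^2/\ell^2<2.5$. Since $\ell e^{-\ell}<0.0064$,
$$Q(z,z)\ge2A_1^2\big(1-48A_2^2\,\ell e^{-\ell}\big)>0 .$$
As $J$ is $C^2$, there is no peak near $w_2$ when $z\in L$.

Next, for every $m\ge2$ there is $y$ with
$$(y,w)=0,\qquad Q(y,z)=0,\qquad Q(y,y)<0. \tag{5.6}$$
Indeed, the restriction $v$ of $w$ to a nodal interval satisfies $Q(v,v)=-2\int v^4dx$. So $Q$ is negative definite on the $m$-dimensional span of these restrictions. If $m\ge3$, this span contains a nonzero $y$ satisfying the two linear conditions.

If $m=2$, take $y=|w|-cz$ with $c=Q(|w|,z)/Q(z,z)$. Then $Q(y,z)=0$, and $(y,w)=0$ by parity. Also $Q(y,y)=Q(|w|,|w|)-c^2Q(z,z)<0$.

Put $S=\|w\|^2=\int w^4dx$. Differentiation gives $\nabla R(w)=0$ and
$$R''(w)(u,v)=S^{-1}Q(u,v)+2S^{-2}(w,u)(w,v).$$
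By (5.6), $R''(w)(y,z)=0$ and $R''(w)(y,y)<0$. Moreover,
$$S\,R''(w)(z,v)=\int\big(z^3-3w^2z+2S^{-1}(w,z)w^3\big)v\,dx .$$
The expression in parentheses is positive at an interior zero of $w$. So we can fix $v$ with $R''(w)(z,v)\ne0$.

The smooth function
$$g(s,\kappa,\tau)=\langle\nabla R(w+sy+\kappa v+\tau z),z\rangle$$
satisfies $g=g_s=0$ and $g_\kappa\ne0$ at the origin. By the implicit function theorem, its zero set near the origin is a smooth graph $\kappa=H(s,\tau)$, with $H(s,0)=O(s^2)$.

Suppose that $w$ is a min-$\perp$ point, and let $\tau(s,\kappa)=\tau(w+sy+\kappa v)$ be given by Lemma 5.1. Then $H(s,\tau(s,\kappa))=\kappa$. Thus $\tau(0,\cdot)$ is continuous and injective on some interval $[-\kappa_0,\kappa_0]$. Since it vanishes at $0$, it has opposite signs at the two endpoints.

For small $s$, the function $\tau(s,\cdot)$ also has opposite signs at the endpoints. So it vanishes at some $\kappa$, and necessarily $\kappa=H(s,0)$. Now (5.1) gives
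$$R(w)\le R\big(w+sy+H(s,0)v\big)=R(w)+\frac{s^2}2R''(w)(y,y)+o(s^2),$$
which is false for small $s\neq0$. ∎

**Case 3: Global selections for the Lane–Emden equation.** For $L=\{0\}$, Section 4 of [21] verifies that there is a continuous selection whose distance from $L$ is bounded below. We show that, for $p=2$ and the power nonlinearity, this holds at no later stage. Here $(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$.

**THEOREM 5.3.** *Let $\Omega$ be any smooth bounded domain, $p=2$, and $f(s)=|s|^{q-2}s$ with $2<q<2^*$. Let $L\ne\{0\}$ be a finite-dimensional subspace of $H_0^1(\Omega)\cap C^2(\bar\Omega)$, for instance a span of solutions. Then no continuous $L$-$\perp$ selection $\mathcal P$ on $S_{L'}$ satisfies $\inf_{v\in S_{L'}}d(\mathcal P(v),L)>0$.*

Proof. Let $m=\dim L$. For $u\in B$, define $G(u)\in L$ by $(G(u),\phi)=\langle\nabla J(u),\phi\rangle$ for all $\phi\in L$. We will show that $G|_L$ has no continuous approximate right inverse, and that a selection would produce one. We use the equivalence of norms on $L$ and the inequality
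$$|f(s+s')-f(s)|+|f(s')|\le C\big(|s|^{q-2}|s'|+|s'|^{q-1}\big). \tag{5.7}$$

*Step 1. There are a closed ball $X\subset L$ about $0$ and $\varepsilon>0$ such that no continuous $\chi:X\to L$ satisfies $\|G(\chi(\xi))-\xi\|\le\varepsilon$ on $X$.*

For $l\in L$, we have $(G(l),l)=\|l\|^2-\|l\|_{L^q}^q$. This is positive for $0<\|l\|\le\rho_0$ and negative for $\|l\|\ge\rho_1$, with suitable $\rho_0<\rho_1$. A maximum point $l^*$ of $J|_L$ satisfies $G(l^*)=0$ and $\rho_0<\|l^*\|<\rho_1$. Let $X$ have radius greater than $1+\max_{\|l\|\le\rho_1}\|G(l)\|$. Choose $\varepsilon\le1$ with $0<2\varepsilon<\min_{\|l\|=\rho_0}\|G(l)\|$.

Suppose that $\chi$ exists. On $\partial X$ we have $\|\chi\|>\rho_1$. The linear homotopies from $-\chi$ to $G\circ\chi$ and from $G\circ\chi$ to the identity do not vanish there. So $\chi$ has Brouwer degree $\pm1$ at every point of norm at most $\rho_1$.

Thus $\chi(\xi_0)=0$ and $\chi(\xi_1)=l^*$ for some $\xi_0,\xi_1$, and both have norm at most $\varepsilon$. On the segment $[\xi_0,\xi_1]$ we then have $\|G\circ\chi\|\le2\varepsilon$. But $\|\chi\|$ takes the value $\rho_0$ on this segment, contrary to the choice of $\varepsilon$.

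*Step 2. There is a continuous family $y_\xi\in B$, $\xi\in X$, supported in a fixed compact subset of $\Omega$, such that for $l\in L$*
$$\|G(y_\xi+l)\|\le\varepsilon/2\quad\Longrightarrow\quad\|G(l)-\xi\|\le\varepsilon. \tag{5.8}$$

Choose $x_1,\dots,x_m\in\Omega$ whose point evaluations form a basis of $L^*$. Write $(\xi,\phi)=\sum_ic_i(\xi)\phi(x_i)$ for $\phi\in L$. Take a smooth $\psi\ge0$, supported in the unit ball, with $\int\psi^{q-1}dx=1$. For small $h>0$, put
$$y_\xi(x)=\sum_{i=1}^mf^{-1}\big(c_i(\xi)h^{-N}\big)\,\psi\Big(\frac{x-x_i}h\Big).$$

As $h\to0$, the integrals of $|y_\xi|$ and $|y_\xi|^{q-2}$ and the measure of the support tend to $0$. Also, for $\phi\in L$,
$$\int f(y_\xi)\phi\,dx\to(\xi,\phi),\qquad(y_\xi,\phi)=-\int y_\xi\Delta\phi\,dx\to0 .$$
All these limits are uniform in $\xi\in X$. Applying (5.7) on the support of $y_\xi$ gives
$$\|G(y_\xi+l)-G(l)+\xi\|\le o(1)\,(1+\|l\|^{q-1}).$$
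Since $\|G(l)\|\ge c\|l\|^{q-1}-\|l\|$, the hypothesis of (5.8) bounds $\|l\|$ independently of small $h$. Hence (5.8) holds for small $h$. We fix such an $h$.

*Step 3. We construct a bump of large energy that interacts weakly with $L$.*

For small $r>0$, choose $x_r\in\Omega$ at distance $2r$ from $\partial\Omega$. The ball of radius $r$ about $x_r$ misses the supports of all $y_\xi$. On this ball, $|l|\le Cr\|l\|$ for $l\in L$.

Fix a $(2m+1)$-dimensional space $W$ of smooth functions supported in the unit ball. For $\zeta\in W$, put
$$b(x)=A\,\zeta\Big(\frac{x-x_r}r\Big),\qquad A=r^{-2/(q-2)} .$$
By the Borsuk–Ulam theorem, there is $\zeta\ne0$ such that
$$(b,\phi)=0,\qquad\int f(b)\phi\,dx=0,\qquad\forall\phi\in L. \tag{5.9}$$
These conditions are homogeneous, so we may require $\int|\nabla\zeta|^2dx=\int|\zeta|^qdx$. Then $\zeta$ lies in a fixed compact subset of $W\setminus\{0\}$, and
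$$\Lambda:=\|b\|^2=\|b\|_{L^q}^q\asymp A^qr^N=A^2r^{N-2}.$$
Since $q<2^*$, we have $\Lambda\to\infty$ as $r\to0$.

*Step 4. A selection contradicts Step 1.*

Suppose that $\mathcal P$ is continuous and $d(\mathcal P(v),L)\ge\alpha>0$ on $S_{L'}$. By (5.9) and $(b+y_\xi,b)=\Lambda$, we have $b+y_\xi\notin L$. Write
$$u:=\mathcal P\Big(\frac{\mathbb P(b+y_\xi)}{\|\mathbb P(b+y_\xi)\|}\Big)=t(b+y_\xi)+l,$$
where $t\in\mathbb R$ and $l\in L$ are continuous in $\xi$. Separation gives $|t|\,\|b+y_\xi\|\ge\alpha$, so $t$ has constant sign on $X$. Replacing $\mathcal P$ by $-\mathcal P$ if necessary, we have
$$t\ge\frac{\alpha}{2\sqrt\Lambda} \tag{5.10}$$
for small $r$. Below, constants are independent of $r$ and $\xi$, and limits as $r\to0$ are uniform in $\xi$.

By (5.9), the equation $\langle\nabla J(u),b+y_\xi\rangle=0$ reads
$$t\Lambda-\int f(tb+l)\,b\,dx+\langle\nabla J(ty_\xi+l),y_\xi\rangle=0 .$$
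Put $\kappa=r\|l\|/A$. Dividing by $\Lambda$ and using (5.7), we obtain
$$|t-t^{q-1}|\le C\big(t^{q-2}\kappa+\kappa^{q-1}\big)+C\Lambda^{-1}\big(1+t^{q-1}+\|l\|^{q-1}\big). \tag{5.11}$$

Again by (5.9), the equation $\langle\nabla J(u),\phi\rangle=0$ for $\phi\in L$ reads
$$(G(ty_\xi+l),\phi)=\int_{|x-x_r|<r}\big[f(tb+l)-f(tb)-f(l)\big]\phi\,dx .$$
Since $A^{q-2}r^2=1$, (5.7) gives
$$\|G(ty_\xi+l)\|\le Cr^N\big(t^{q-2}\|l\|+\|l\|^{q-1}\big). \tag{5.12}$$

By Young's inequality, (5.11) implies $t^{q-1}\le C+o(1)\|l\|^{q-1}$. By (5.7) and Young's inequality,
$$\|G(ty_\xi+l)\|\ge c\|l\|^{q-1}-C(1+t^{q-1}).$$
Together with (5.12), these two estimates show that $l$ and $t$ are bounded.

Now (5.10) gives $\kappa/t\le Cr^{N/2}\to0$ and $t\Lambda\to\infty$. Dividing (5.11) by $t$, we conclude that $t\to1$. Since $\nabla J$ is Lipschitz on bounded sets, (5.12) then yields $G(y_\xi+l)\to0$.

For small $r$, (5.8) shows that the continuous map $\xi\mapsto l$ satisfies $\|G(l)-\xi\|\le\varepsilon$ on $X$. This contradicts Step 1. ∎

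**REMARK 5.1.**

(1) For the Lane–Emden equation and $L$ as above, Theorem 5.3 excludes the hypotheses of [21, Theorem 3.2] with $U=S_{L'}$. It also excludes those of [16, Theorem 2.2] with an initial direction in $L^\perp$, and assumptions (A1)–(A3) of [5]. It does not exclude local selections, or separation along one particular sequence as in [21, Theorem 3.1].

(2) The results of this section concern the undiscretized problems. They do not contradict the successful computations reported for LMM.

(3) All three equations satisfy (f1)–(f3). So Theorem 4.1 yields a new solution at every stage for each of them.
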